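# A SHARP CONDITION ON THE SMOOTHING PARAMETERS OF AN SQP METHOD FOR MATHEMATICAL PROGRAMS WITH LINEAR SECOND-ORDER CONE COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The smoothing SQP method of Yamamura, Okuno, Hayashi and Fukushima solves one quadratic program for each value of a smoothing parameter $\mu_k$, which is reduced geometrically whatever the progress of the iteration. We determine which prescribed nonincreasing sequences $\mu_k\to0$ make this method globally convergent. Suppose that the complementarity matrix has the Cartesian $P$ property, the iterates are bounded, and the Hessian approximations are bounded and uniformly positive definite. If $\sum\mu_k=\infty$, then every accumulation point is feasible and Clarke stationary, with no nondegeneracy assumption. Our main result is the converse. Given bounds on $\sum\mu_k$ and on the Hessian approximations, we construct a nearest point problem whose only stationary point is nondegenerate, and on which the method converges to an infeasible point from an open set of starting points, for all parameter sequences and all Hessian approximations within those bounds. The construction is available for every Chen–Mangasarian function and every backtracking factor.

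**Key words:** *second-order cone complementarity, sequential quadratic programming, smoothing parameter, global convergence*

**Mathematics Subject Classification:** *65K05, 90C30, 90C33*

## 1 Introduction

This paper is concerned with the following program with second-order cone (SOC) complementarity constraints:

$$\begin{array}{ll}\underset{x,y,z}{\text{Minimize}} & f(x,y)\\ \text{subject to} & x\in X:=\{x\in\mathbb R^n\mid Ax\le b\},\\ & z=Nx+My+q,\\ & \mathcal K\ni y\perp z\in\mathcal K.\end{array}\tag{1.1}$$

Here $f:\mathbb R^{n+m}\to\mathbb R$ is continuously differentiable, and $\mathcal K=\mathcal K^{m_1}\times\cdots\times\mathcal K^{m_\ell}\subseteq\mathbb R^m$ with $\mathcal K^{r}=\{(s_1,s_2)\in\mathbb R\times\mathbb R^{r-1}\mid\|s_2\|\le s_1\}$ and $\mathcal K^1=\mathbb R_+$.

Methods for such problems include the smoothing method of Yan and Fukushima [16] and the recent augmented Lagrangian method of Liang et al. [11]. Yamamura, Okuno, Hayashi and Fukushima [15], extending Fukushima, Luo and Pang [5], proposed a method with no inner loop. It smooths the natural residual of the complementarity condition, takes one sequential quadratic programming (SQP) step with an Armijo line search, and sets $\mu_{k+1}=\beta\mu_k$. They proved that an accumulation point is B-stationary provided that the natural residual is differentiable there. This hypothesis concerns the iterates, and not only the problem, because the natural residual also has kinks at infeasible points. It is therefore natural to ask how fast $\mu_k$ may decrease if the method is to converge without it.

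Other smoothing SQP methods avoid the question by letting the iteration control the parameter; see Jiang and Ralph [8] and Xu, Ye and Zhang [14]. In [14], the parameter changes only when the search direction is short, and Clarke stationarity is obtained along those iterations. Prescribed parameters are common in first-order variable smoothing, where subsequential convergence is proved for non-summable sequences; see Böhm and Wright [2] and, with backtracking, Kume and Yamada [9]. Tao [13] showed by an example that non-summability cannot be dropped from the theory of a full-splitting method of that kind. Two further negative results are related. Leyffer [10] showed that the penalty interior-point algorithm can converge to a nonstationary point. Asl and Overton [1] analyzed the zigzag by which a line search gradient method stalls in a nonsmooth valley.

We show that, for the method of [15] with a Cartesian $P$ matrix $M$, bounded iterates, and bounded and uniformly positive definite Hessian approximations $B_k$, the exact condition on a nonincreasing sequence $\mu_k\to0$ is

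$$\sum_k\mu_k=\infty .$$

Sufficiency is what variable smoothing would suggest, and we prove it for every accumulation point. Necessity is the main result. It is not automatic, since the step sizes are not tied to $\mu_k$: an iterate that lands near the floor of a smoothed valley may be followed by a long step, and $B_k$ may be chosen to exploit this. We construct a problem on which the line search never lands there. The failure occurs for all sequences with $\sum\mu_k\le S$ and all positive definite $B_k\preceq\gamma I$, where $S$ and $\gamma$ are given in advance. To our knowledge, no such converse was known for a smoothing SQP method.

Section 2 collects the properties of the smoothing function, and Section 3 states the algorithm. Section 4 proves sufficiency and gives a modified rule for reducing $\mu_k$. Section 5 proves necessity. Section 6 shows that geometric reduction can fail even with unbounded $B_k$ when $\beta>1-\rho$, where $\rho$ is the backtracking factor. Section 7 concludes.

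We write $y^i$ for the $i$-th block of $y\in\mathbb R^m$ and $y^i_1$ for its first component. We put $e^i=(1,0,\dots,0)\in\mathbb R^{m_i}$, $e=(e^1,\dots,e^\ell)$ and $a_+=\max\{a,0\}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\mathcal N_X$ the normal cone to $X$, and $\partial$ the Clarke generalized Jacobian [4]. Finally, $w=(x,y,z)$ and $dw=(dx,dy,dz)$.

## 2 Preliminaries

### 2.1 Natural Residual and Its Smoothing

A vector $s=(s_1,s_2)\in\mathbb R\times\mathbb R^{r-1}$ has the spectral factorization $s=\lambda_1c^1+\lambda_2c^2$, where

$$\lambda_j=s_1+(-1)^j\|s_2\|,\qquad c^j=\tfrac12\bigl(1,(-1)^js_2/\|s_2\|\bigr).$$

Any unit vector replaces $s_2/\|s_2\|$ if $s_2=0$. For $r=1$ we take $\lambda_j=s$ and $c^j=1/2$. The projection $P_0$ onto $\mathcal K$ is given blockwise by $(\lambda_1)_+c^1+(\lambda_2)_+c^2$. It is continuously differentiable near any point none of whose blocks has a zero spectral value.

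**Definition 2.1.** A differentiable convex function $\hat g:\mathbb R\to\mathbb R_+$ is a *Chen–Mangasarian (CM) function* if $0<\hat g'<1$, $\lim_{a\to-\infty}\hat g(a)=0$ and $\lim_{a\to\infty}(\hat g(a)-a)=0$.

Fix a CM function and put $\kappa=\hat g(0)$. For $\mu>0$, let $p_\mu(a)=\mu\hat g(a/\mu)$, so that

$$a_+\le p_\mu(a)\le a_++\kappa\mu .\tag{2.1}$$

Define $P_\mu$ blockwise by $p_\mu(\lambda_1)c^1+p_\mu(\lambda_2)c^2$, and let

$$\Phi_\mu(y,z)=y-P_\mu(y-z)\qquad(\mu\ge0).$$

The complementarity condition in (1.1) is equivalent to $\Phi_0(y,z)=0$. For $\mu>0$, the map $P_\mu$ is continuously differentiable with a symmetric block diagonal Jacobian, and $\nabla P_\mu(s)=\nabla P_1(s/\mu)$. By [6, Proposition 5.2], each block satisfies

$$\nabla P_1(s)=\bar aI+\sum_{j=1}^2\bigl(\hat g'(\lambda_j)-\bar a\bigr)\,2c^j(c^j)^\top,\qquad \bar a=\int_0^1\hat g'\bigl(\lambda_1+t(\lambda_2-\lambda_1)\bigr)dt.\tag{2.2}$$

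The next lemma is essentially known; compare [3, 6, 7]. We prove it in the form that we need.

**Lemma 2.2.** *The following statements hold.*

(a) *There is $c_0$ such that $\|P_\mu(s)-P_{\mu'}(s)\|_1\le c_0|\mu-\mu'|$ for all $s$ and all $\mu,\mu'\ge0$.*

(b) *There is a nondecreasing function $\omega$ with $\omega(0+)=0$ such that $\|\nabla P_\mu(s)-\nabla P_\mu(s')\|\le\omega(\|s-s'\|/\mu)$ for all $s,s'$ and $\mu>0$. If $\hat g'$ is Lipschitz continuous, then $\omega$ can be taken linear.*

(c) *If $s^k\to\bar s$ and $\mu_k\to0+$, then every accumulation point of $\{\nabla P_{\mu_k}(s^k)\}$ lies in $\partial P_0(\bar s)$.*

*Proof.* The function $\hat g'$ is the distribution function of an atomless probability measure $\pi$. Definition 2.1 gives $\hat g(a)=\int(a-t)_+d\pi(t)$ and $\int|t|\,d\pi(t)=2\kappa$. Hence

$$P_\mu(s)=\int P_0(s-\mu te)\,d\pi(t),$$

and (a) follows because $P_0$ is nonexpansive.

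For fixed $s$, the map $P_0$ is differentiable at $s-\mu te$ for all but finitely many $t$. By dominated convergence, $\nabla P_\mu(s)=\int\nabla P_0(s-\mu te)\,d\pi(t)$, with an integrand of norm at most one. Since $\partial P_0$ is upper semicontinuous with compact convex values, (c) follows.

For (b), it suffices to treat one block and $\mu=1$. The function $\hat g'$ is continuous, monotone and bounded, so it has a modulus of uniform continuity $\omega_0\le1$. Put $d=\|s-s'\|$ and $r=\|s_2\|$. In passing from $s$ to $s'$, the scalars $\bar a$ and $\hat g'(\lambda_j)$ in (2.2) change by at most $\omega_0(2d)$. The matrices $c^j(c^j)^\top$ change by at most a constant times $\min\{1,d/r\}$, and $|\hat g'(\lambda_j)-\bar a|\le\omega_0(2r)$. Finally,

$$\sup_{r>0}\ \omega_0(2r)\min\{1,d/r\}\le\omega_0(2\sqrt d)+\sqrt d,$$

and this supremum is $O(d)$ when $\omega_0(t)=O(t)$. This proves (b). □

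### 2.2 Stationarity and the Cartesian $P$ Property

**Definition 2.3.** A feasible point $w$ of (1.1) is *Clarke stationary* if there exist $u,v\in\mathbb R^m$ and $V\in\partial P_0(y-z)$ such that

$$\nabla_xf(x,y)+N^\top u\in-\mathcal N_X(x),\qquad\nabla_yf(x,y)+M^\top u+(I-V)v=0,\qquad u=Vv.$$

A feasible point is *nondegenerate* if $y+z\in\operatorname{int}\mathcal K$.

For $\mathcal K=\mathbb R^m_+$, Clarke stationarity is the usual C-stationarity. At a nondegenerate point it reduces to the Karush–Kuhn–Tucker (KKT) conditions, which imply B-stationarity by [15, Proposition 3.7].

**Definition 2.4.** The matrix $M$ is a *Cartesian $P$ matrix* if every $y\ne0$ has a block with $(y^i)^\top(My)^i>0$.

## 3 Algorithm

We call a nonincreasing sequence of positive numbers with limit zero a *schedule*. The method below is that of [15], with the sequence $\mu_0\beta^k$ replaced by an arbitrary schedule.

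At an iterate $w^k$, put $V_k=\nabla P_{\mu_k}(y^k-z^k)$. Given a symmetric positive definite matrix $B_k$, consider the quadratic program (QP)

$$\begin{array}{ll}\underset{dw}{\text{Minimize}}&\nabla f(x^k,y^k)^\top(dx,dy)+\tfrac12dw^\top B_kdw\\ \text{subject to}&x^k+dx\in X,\quad Ndx+Mdy-dz=0,\\ &(I-V_k)dy+V_kdz=-\Phi_{\mu_k}(y^k,z^k).\end{array}\tag{3.1}$$

Its solution $dw^k$ and the multipliers $u^k,v^k$ of the two equality constraints satisfy

$$\begin{aligned}&\nabla_xf(x^k,y^k)+(B_kdw^k)_x+N^\top u^k\in-\mathcal N_X(x^k+dx^k),\\ &\nabla_yf(x^k,y^k)+(B_kdw^k)_y+M^\top u^k+(I-V_k)v^k=0,\\ &(B_kdw^k)_z-u^k+V_kv^k=0.\end{aligned}\tag{3.2}$$

The merit function is $\theta_{\mu,\alpha}(w)=f(x,y)+\alpha\|\Phi_\mu(y,z)\|_1$.

**Algorithm 1.**

**Step 0:** Choose a schedule $\{\mu_k\}$, parameters $\rho,\sigma\in(0,1)$ and $\delta,\alpha_{-1}>0$, and $(x^0,y^0)\in X\times\mathbb R^m$. Put $z^0=Nx^0+My^0+q$ and $k=0$.

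**Step 1:** Choose $B_k$, and compute $dw^k,u^k,v^k$ from (3.1).

**Step 2:** If $dw^k=0$, put $\alpha_k=\alpha_{k-1}$ and $\tau_k=1$. Otherwise, put

$$\alpha_k=\begin{cases}\alpha_{k-1}&\text{if }\alpha_{k-1}\ge\|v^k\|_\infty+\delta,\\ \max\{\|v^k\|_\infty+\delta,\ \alpha_{k-1}+2\delta\}&\text{otherwise,}\end{cases}$$

and let $\tau_k$ be the largest $t\in\{1,\rho,\rho^2,\dots\}$ such that

$$\theta_{\mu_k,\alpha_k}(w^k+t\,dw^k)\le\theta_{\mu_k,\alpha_k}(w^k)+\sigma t\,\theta'_{\mu_k,\alpha_k}(w^k;dw^k).\tag{3.3}$$

**Step 3:** Put $w^{k+1}=w^k+\tau_kdw^k$, increase $k$ by one, and go to Step 1.

Every iterate satisfies the linear constraints of (1.1). Subproblem (3.1) is feasible, with $dx=0$, whenever the matrix

$$D_k=\begin{pmatrix}M&-I\\ I-V_k&V_k\end{pmatrix}$$

is nonsingular. We use the following facts from [15], whose proofs do not involve the rule for updating $\mu_k$.

**Proposition 3.1** ([15, Propositions 5.2, 5.3 and 6.1]).

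(a) *If $dw^k\ne0$, then*
$$\theta'_{\mu_k,\alpha_k}(w^k;dw^k)=\nabla f(x^k,y^k)^\top(dx^k,dy^k)-\alpha_k\|\Phi_{\mu_k}(y^k,z^k)\|_1\le-(dw^k)^\top B_kdw^k.$$

(b) *If $M$ is a Cartesian $P$ matrix, then every $D_k$ is nonsingular. If in addition $\{w^k\}$ is bounded, then so is $\{D_k^{-1}\}$.*

## 4 Convergence Analysis

We work under the standing assumption of [15].

**Assumption 1.**

(a) $\{w^k\}$ is bounded.

(b) There are $\gamma_1,\gamma_2>0$ such that $\gamma_1I\preceq B_k\preceq\gamma_2I$ for all $k$.

(c) Every $D_k$ is nonsingular, and $\{D_k^{-1}\}$ is bounded.

The two lemmas below require only that $\{\mu_k\}$ be positive and nonincreasing. The first parallels [15, Lemma 6.3].

**Lemma 4.1.** *Under Assumption 1, the sequences $\{dw^k\}$ and $\{(u^k,v^k)\}$ are bounded, $\alpha_k$ is eventually constant, and $\sum_k\tau_k\|dw^k\|^2<\infty$.*

*Proof.* The feasible points of (3.1) with $dx=0$ form a bounded sequence, by Assumption 1 (a), (c) and Lemma 2.2 (a). Comparing their objective values with that of $dw^k$, and using Assumption 1 (b), we see that $\{dw^k\}$ is bounded. The last two equations of (3.2) form a linear system for $(u^k,v^k)$ with matrix $D_k^\top$, so the multipliers are bounded too.

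Each change of $\alpha_k$ raises it by at least $2\delta$, and occurs only if $\alpha_{k-1}<\|v^k\|_\infty+\delta$. Hence $\alpha_k$ equals some $\alpha$ for all large $k$. For such $k$, inequality (3.3), Proposition 3.1 (a) and Lemma 2.2 (a) give

$$\theta_{\mu_{k+1},\alpha}(w^{k+1})\le\theta_{\mu_k,\alpha}(w^k)-\sigma\gamma_1\tau_k\|dw^k\|^2+\alpha c_0(\mu_k-\mu_{k+1}).$$

The merit values are bounded below, so summation completes the proof. □

Let $\omega_f$ be a modulus of continuity of $\nabla f$ on a compact convex set containing all the points $(x^k,y^k)$ and $(x^k+dx^k,y^k+dy^k)$.

**Lemma 4.2.** *Under Assumption 1, there is a constant $C$ such that, whenever $\tau_k<1$,*

$$\|dw^k\|\le C\bigl[\omega_f(t_k\|dw^k\|)+\omega(2t_k\|dw^k\|/\mu_k)\bigr],\qquad t_k:=\tau_k/\rho.$$

*Proof.* We omit the index $k$, and note that $t\le1$. By the last constraint of (3.1) and Lemma 2.2 (b), the value of $\Phi_\mu$ at $w+t\,dw$ differs from $(1-t)\Phi_\mu(y,z)$ by a vector of norm at most $2t\|dw\|\,\omega(2t\|dw\|/\mu)$. Hence

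$$\theta(w+t\,dw)-\theta(w)-t\theta'(w;dw)\le t\|dw\|\bigl[\omega_f(t\|dw\|)+2\sqrt m\,\alpha\,\omega(2t\|dw\|/\mu)\bigr].$$

Since $t$ violates (3.3), the left-hand side exceeds $(1-\sigma)\gamma_1t\|dw\|^2$. The assertion follows because $\{\alpha_k\}$ is bounded. □

**Theorem 4.3.** *Let $\{\mu_k\}$ be a schedule, and let Assumption 1 hold. If an accumulation point $\bar w$ of $\{w^k\}$ is not Clarke stationary, then*

$$w^k\to\bar w,\qquad\sum_k\tau_k<\infty,\qquad\sum_k\mu_k<\infty.$$

*In particular, if $\sum_k\mu_k=\infty$, then every accumulation point is feasible and Clarke stationary.*

*Proof.* Suppose first that $w^k\to\bar w$ and $dw^k\to0$ along a subsequence. By Lemmas 4.1 and 2.2 (c), we may assume that $(u^k,v^k,V_k)$ converges along it to some $(u,v,V)$ with $V\in\partial P_0(\bar y-\bar z)$. The last constraint of (3.1) gives $\Phi_0(\bar y,\bar z)=0$. Passing to the limit in (3.2) then shows that $\bar w$ is Clarke stationary, contrary to the hypothesis.

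Hence there are $\varepsilon>0$ and $k_1$ such that

$$k\ge k_1\ \text{ and }\ \|w^k-\bar w\|\le\varepsilon\quad\Longrightarrow\quad\|dw^k\|\ge\varepsilon.$$

Choose $k_2\ge k_1$ with $\|w^{k_2}-\bar w\|\le\varepsilon/2$ and $\sum_{k\ge k_2}\tau_k\|dw^k\|^2\le\varepsilon^2/2$. As long as the iterates stay within distance $\varepsilon$ of $\bar w$, we have $\|w^{k+1}-w^k\|\le\tau_k\|dw^k\|^2/\varepsilon$. By induction, the total length of the steps after $k_2$ is at most $\varepsilon/2$, and the iterates never leave this ball. Thus $w^k\to\bar w$. Moreover, $\|dw^k\|\ge\varepsilon$ for all $k\ge k_2$, so $\sum_k\tau_k<\infty$.

In particular, $\tau_k\to0$. In Lemma 4.2, the term involving $\omega_f$ tends to zero, while the left-hand side is at least $\varepsilon$. Since $\omega(0+)=0$ and $\{dw^k\}$ is bounded, we obtain $\liminf_k\tau_k/\mu_k>0$. Therefore $\sum_k\mu_k<\infty$. □

A non-summable schedule decreases slowly. The following rule instead agrees with that of [15] at every iteration with a unit step. The idea of damping the decrease of $\mu_k$ by the step size comes from smoothing Newton methods such as [12].

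**Corollary 4.4.** *Let $\nabla f$ be locally Lipschitz continuous and $\hat g'$ be Lipschitz continuous. Run Algorithm 1 with $\mu_{k+1}=\beta^{\tau_k}\mu_k$, where $\mu_0>0$ and $\beta\in(0,1)$. Under Assumption 1, $\mu_k\to0$ and every accumulation point is feasible and Clarke stationary.*

*Proof.* The moduli in Lemma 4.2 are now linear, so $\tau_k\ge c_1\min\{1,\mu_k\}$ for some $c_1>0$. If $\sum\tau_k$ were finite, then $\mu_k$, and hence $\tau_k$, would be bounded away from zero, which is absurd. Thus $\sum\tau_k=\infty$ and $\mu_k\to0$, and Theorem 4.3 applies. □

## 5 Failure of Summable Schedules

In this section we prove the converse of Theorem 4.3, in a form that is uniform over schedules and Hessian approximations.

**Theorem 5.1.** *Let a CM function $\hat g$, a backtracking factor $\rho\in(0,1)$, numbers $\gamma,S>0$, and a cone $\mathcal K=\mathcal K^{m_1}\times\cdots\times\mathcal K^{m_4}$ be given. There are a problem (1.1) with $n=2$, a box $X$, $M=I$, $q=0$ and*

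$$f(x,y)=\tfrac L2\bigl(\|x-x^*\|^2+\|y-y^*\|^2\bigr),\qquad L>0,$$

*and a nonempty open set $\Omega\subseteq X\times\mathbb R^m$, with the following properties.*

(a) *The problem has exactly one Clarke stationary point. It is the global minimizer, and it is nondegenerate.*

(b) *For every $(x^0,y^0)\in\Omega$, every schedule with $\sum_k\mu_k\le S$, all $\sigma,\delta,\alpha_{-1}$, and all matrices $O\prec B_k\preceq\gamma I$, the iterates of Algorithm 1 converge to an infeasible point.*

The matrices $B_k$ may depend on the iterates in any way. In the construction, $x_1$ zigzags across a valley at $x_1=0$, while $x_2$ sets the width of the zigzag and adjusts itself to $\mu_k$. Three cones shape the Armijo test so that a step ending near the floor of the valley is never selected. The fourth cone controls $x_2$ and forces a large penalty parameter. A large $L$ makes the relevant components of the search direction independent of $B_k$.

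### 5.1 The Problem

It suffices to prove the theorem for one value of $S$. Indeed, multiply $X,x^*,y^*,\Omega,\mu_k,\delta,\alpha_{-1}$ by $r>0$. Then the iterates, directions, multipliers and penalty parameters are multiplied by $r$, the merit values are multiplied by $r^2$, and the step sizes are unchanged.

Put

$$R=\frac6\rho,\qquad c=\frac R{R-1}<\frac65,\qquad\eta=\frac1{16R},\qquad\varepsilon=\frac\eta{7R}.$$

Choose $\nu<1$ and $T>1$ with $\hat g'(1)<\nu<\hat g'(T)$. Then choose $\zeta\in(0,1/20]$ with

$$3\zeta\le\min\bigl\{1-\hat g'(1)/\nu,\ \hat g'(T)/\nu-1\bigr\}.\tag{5.1}$$

Three further constants $\Lambda,W,L\ge1$ are taken sufficiently large, in this order: $W$ depends on $\Lambda$, and $L$ depends on $\Lambda$, $W$ and $\gamma$. From the outset we require $\Lambda\ge2\kappa$ and $W\ge\max\{4/\varepsilon,24RT\Lambda\}$. The letters $C(\Lambda)$ and $C(\Lambda,W)$ denote bounds that are independent of the constants chosen later.

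Define the linear forms

$$a_1(x)=x_1,\quad a_2(x)=c(x_1-x_2),\quad a_3(x)=-c(x_1+x_2),\quad a_4(x)=x_2/\Lambda .$$

The problem is (1.1) with $f$ as in the theorem and

$$X=[-W,W]\times[-3,3],\qquad z^i=y^i-a_i(x)e^i,\qquad x^*=(1,2),\qquad y^*=\bigl(e^1,0,0,\tfrac2\Lambda e^4\bigr).$$

Since $y^i-z^i=a_i(x)e^i$, the blocks of the smoothed residual are

$$\phi^i=y^i-p_\mu(a_i(x))e^i.$$

By (2.2), the blocks of $\nabla P_\mu(y-z)$ are $\vartheta_iI$, where $\vartheta_i=\hat g'(a_i(x)/\mu)$. The feasible points are those with $x\in X$ and $y^i=a_i(x)_+e^i$.

The iterates will be trapped near $(0,\hat y)$, where

$$\hat y=\Bigl(3e^1,\ -\zeta e^2,\ -\zeta e^3,\ \bigl(\tfrac2\Lambda+\tfrac{2\Lambda}\nu\bigr)e^4\Bigr).$$

Let $U$ be the open ball of radius $\zeta/2$ around $(0,\hat y)$. It contains no feasible $(x,y)$, because $y^2_1<0$ on $U$. If $\kappa\mu\le1$, then (2.1) gives

$$\phi^1_1>0,\quad\phi^2_1<0,\quad\phi^3_1<0,\quad\phi^4_1>0\qquad\text{on }U.\tag{5.2}$$

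The invariant that we shall maintain is

$$\|(x,y)-(0,\hat y)\|<\frac\zeta4,\qquad x_2\le\frac\zeta{20R},\tag{5.3}$$

$$x_2\ge\frac{\Lambda\mu}2,\qquad\frac\eta2\,x_2\le|x_1|\le4Rx_2.\tag{5.4}$$

These inequalities imply $\kappa\mu\le1$. In the next two lemmas we consider one iteration and omit the index $k$. We write $\theta'$ for $\theta'_{\mu,\alpha}(w;dw)$.

### 5.2 The Search Direction and the Line Search

**Lemma 5.2.** *Suppose that (5.3) and (5.4) hold and that $O\prec B\preceq\gamma I$. Then:*

(a) $x_1+dx_1=-W\operatorname{sgn}x_1$. *In particular, $W\le|dx_1|\le2W$.*

(b) $x_2+dx_2=3$ *if $x_2\le\Lambda\mu$, and $x_2+dx_2=-3$ if $x_2\ge T\Lambda\mu$. In all cases, $|dx_2|\le4$.*

(c) $\|(dx,dy)\|\le5|dx_1|$, $\ \alpha\ge L\Lambda$, *and* $|\theta'|\le\frac\varepsilon4\alpha|dx_1|$.

*Proof.* The equality constraints of (3.1) read

$$dy^i=-\phi^i+\vartheta_ia_i(dx)e^i,\qquad dz^i=dy^i-a_i(dx)e^i.\tag{5.5}$$

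Therefore

$$\nabla f^\top(dx,dy)=h^\top dx-L(y-y^*)^\top\phi,\qquad h:=L(x-x^*)+L\sum_{i=1}^4\vartheta_i(y^i-y^{*i})_1\nabla a_i.\tag{5.6}$$

Substituting the data and using (5.3), we find

$$\bigl|h_1/L-(2\vartheta_1-1)\bigr|\le5\zeta,\qquad\bigl|h_2/L-2(\vartheta_4/\nu-1)\bigr|\le5\zeta.\tag{5.7}$$

By (5.4), $|x_1|/\mu\ge\eta\Lambda/4$. So for large $\Lambda$ we have $(2\vartheta_1-1)\operatorname{sgn}x_1\ge1/2\ge6\zeta$, and hence $h_1\operatorname{sgn}x_1\ge L\zeta$. Next, $\vartheta_4=\hat g'(x_2/(\Lambda\mu))$. By (5.1) and (5.7), $h_2\le-L\zeta$ if $x_2\le\Lambda\mu$, and $h_2\ge L\zeta$ if $x_2\ge T\Lambda\mu$.

After elimination of $dy$ and $dz$, the QP minimizes $h^\top dx+\frac12dw^\top B\,dw$ over the box $X-x$. We have $\|\phi\|_1\le C(\Lambda)$. Thus, on this box, both $B\,dw$ and the gradient of the quadratic term with respect to $dx$ have norm at most $\gamma C(\Lambda,W)$. For large $L$, the $j$-th partial derivative of the objective therefore has the sign of $h_j$ on the whole box whenever $|h_j|\ge L\zeta$. This proves (a) and (b).

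For large $W$, we have $\|\phi\|\le|dx_1|$ and $|dx_2|\le|dx_1|$. Then $|a_i(dx)|\le|dx_1|$ for $i=1,4$, and $|a_i(dx)|\le2.4|dx_1|$ for $i=2,3$. So (5.5) gives $\|dy\|\le4.7|dx_1|$ and $\|(dx,dy)\|\le5|dx_1|$.

Adding the last two equations of (3.2), with $M=I$, yields

$$v=-L(y-y^*)-(B\,dw)_y-(B\,dw)_z.$$

Consequently, for large $L$,

$$\alpha\ge\|v\|_\infty\ge L(2\Lambda/\nu-\zeta)-2\gamma C(\Lambda,W)\ge L\Lambda.$$

Finally, Proposition 3.1 (a), (5.6) and (5.7) give

$$\frac{|\theta'|}{\alpha|dx_1|}\le\frac{4+2/\nu}{\Lambda}+\frac{C(\Lambda)}W.$$

This is at most $\varepsilon/4$ if first $\Lambda$ and then $W$ is large. □

**Lemma 5.3.** *Under the hypotheses of Lemma 5.2, the selected step size satisfies $\tau|dx_1|\le6Rx_2$, and $x^+=x+\tau\,dx$ satisfies (5.4) with the same $\mu$.*

*Proof.* For a trial step $t\in(0,1]$, put

$$\xi=\frac{|x_1|}{x_2},\qquad\Delta=\frac{t|dx_1|}{x_2},\qquad\xi'=\xi-\Delta,\qquad\chi=\frac{t\,dx_2}{x_2}.$$

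Then $\xi\le4R$ and $|\chi|\le4\Delta/W\le\varepsilon\Delta$. We treat the case $x_1>0$. For $x_1<0$ the argument is the same, with blocks 2 and 3 interchanged and $\vartheta_1$ replaced by $1-\vartheta_1$.

*Step 1: an approximation of the Armijo test.* Let

$$r_i=p_\mu(a_i(x+t\,dx))-p_\mu(a_i(x))-t\vartheta_ia_i(dx).$$

By (5.5), the $i$-th residual block at the trial point is $(1-t)\phi^i-r_ie^i$.

Every tangent line of $p_\mu$ has intercept in $[0,\kappa\mu]$, by (2.1) and convexity. So, with $a_i'=a_i(x+t\,dx)$,

$$\bigl|r_i-\bigl((a_i')_+-\vartheta_ia_i'\bigr)\bigr|\le\kappa\mu\le\frac{2\kappa}\Lambda x_2.$$

The values of $a_1'/x_2$, $a_2'/x_2$ and $a_3'/x_2$ are $\xi'$, $c(\xi'-1-\chi)$ and $c(-\xi'-1-\chi)$. Moreover,

$$0\le r_4/x_2\le|\chi|,\qquad1-\vartheta_1\le1-\hat g'(\eta\Lambda/4),\qquad\vartheta_3\le\hat g'(-\Lambda/2).$$

Since $|\xi'|\le4R+\Delta$ and $|\chi|\le4\Delta/W$, it follows for large $\Lambda$ and $W$ that

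$$\Bigl|\frac{r_2+r_3-r_1-r_4}{x_2}-H(\xi')\Bigr|\le\frac\varepsilon2(1+\Delta),\tag{5.8}$$

where

$$H(\xi')=-(-\xi')_++c(|\xi'|-1)_++c\vartheta_2(1-\xi').$$

The Armijo condition (3.3) says that

$$\Theta(t):=\frac{\theta(w+t\,dw)-\theta(w)-\sigma t\theta'}{\alpha x_2}\le0.$$

By (5.2), the $\ell_1$ norm of the residual at the trial point is at least $(1-t)\|\phi\|_1+r_2+r_3-r_1-r_4$, with equality if the trial point lies in $U$. Hence

$$\Theta(t)\ge\frac{(1-\sigma)t\theta'}{\alpha x_2}+\frac{Lt^2\|(dx,dy)\|^2}{2\alpha x_2}+\frac{r_2+r_3-r_1-r_4}{x_2},$$

again with equality if the trial point lies in $U$.

By Lemma 5.2 (c), the first term lies in $[-\varepsilon\Delta/4,0]$ and the second lies in $[0,13\Delta^2/\Lambda]$. If $\Delta\le R$, then the second term is at most $\varepsilon/2$ for large $\Lambda$. In that case the trial point also lies in $U$, since $(x,y)$ moves by at most $5Rx_2\le\zeta/4$. Together with (5.8), this gives

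$$\Theta(t)\ge H(\xi')-\varepsilon(1+\Delta)\qquad\text{for all }t\in(0,1],\tag{5.9}$$

$$\Theta(t)\le H(\xi')+\varepsilon(1+\Delta)\qquad\text{if }\Delta\le R.\tag{5.10}$$

We shall also use the identity

$$H(\xi')=\frac{|\xi'|-R}{R-1}+c\vartheta_2(1+|\xi'|)\qquad(\xi'\le-1).\tag{5.11}$$

*Step 2: long steps are rejected.* If $\xi'\le-2R$, then $H(\xi')\ge|\xi'|/(2R)$ by (5.11), while $1+\Delta\le4|\xi'|$. Since $4\varepsilon<1/(2R)$, inequality (5.9) gives $\Theta(t)>0$. Thus the selected step has $\xi'>-2R$ and $\Delta\le6R$, which is the first assertion. Note that $\varepsilon(1+\Delta)\le\eta$ whenever $\Delta\le6R$.

*Step 3: the floor of the valley is avoided.* Suppose that the selected step has $|\xi'|\le\eta$. Then (5.9) gives

$$0\ge-2\eta+c\vartheta_2(1-\eta),$$

so $c\vartheta_2\le4\eta<1/2$. This forces $\xi<2$, because $\xi\ge2$ would imply $\vartheta_2\ge\hat g'(\Lambda/2)>1/2$ for large $\Lambda$. Hence the selected step has $\Delta<3$.

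The unit step has $\Delta\ge W\ge R$. So some trial step $\tilde t=\rho^j$ has $\tilde\Delta\in[3,3/\rho]=[3,R/2]$, and its end point satisfies $\xi-\tilde\Delta\in[-R/2,-1]$. By (5.10) and (5.11),

$$\Theta(\tilde t)\le-\tfrac12+4\eta R+\eta=-\tfrac14+\eta<0.$$

Thus $\tilde t$ satisfies (3.3) and is larger than the selected step, a contradiction. We conclude that $|\xi'|>\eta$.

*Step 4: verification of (5.4).* For the selected step, $x_2^+=(1+\chi)x_2$ with $|\chi|\le\varepsilon\Delta\le1/2$. Step 3 gives $|x_1^+|>\eta x_2\ge\eta x_2^+/2$.

If $\xi'<0$, then $|x_1^+|\le2Rx_2\le4Rx_2^+$. If $\xi'>0$, then $4R\varepsilon\le1$ gives

$$|x_1^+|\le(4R-\Delta)x_2\le4R(1-\varepsilon\Delta)x_2\le4Rx_2^+.$$

Finally, if $x_2\le\Lambda\mu$, then $x_2^+\ge x_2\ge\Lambda\mu/2$ by Lemma 5.2 (b). Otherwise $x_2^+\ge x_2/2\ge\Lambda\mu/2$. □

### 5.3 Proof of the Main Result

*Proof of Theorem 5.1.* (a) The point $(x^*,y^*)$ is feasible and $f$ vanishes there, so it is the global minimizer. It is Clarke stationary with $u=v=0$. It is nondegenerate because no $a_i(x^*)$ is zero.

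Let $w$ be any Clarke stationary point. Then $v=-L(y-y^*)$, $u=Vv$ and $y^i=a_i(x)_+e^i$. The matrix $V$ is block diagonal with $O\preceq V\preceq I$. So the first condition of Definition 2.3 says that $h\in-\mathcal N_X(x)$, where $h$ is given by (5.6) with some $\vartheta_i\in[0,1]$. Hence

$$0\le\frac{h^\top(x^*-x)}L=-\|x-x^*\|^2-\sum_i\vartheta_i\bigl(a_i(x)_+-a_i(x^*)_+\bigr)\bigl(a_i(x)-a_i(x^*)\bigr)\le-\|x-x^*\|^2,$$

and $x=x^*$.

(b) As noted in Section 5.1, we may take $S=\zeta/(280W\Lambda)$. Let

$$\Omega=\bigl\{(x,y)\bigm|\Lambda S<x_2<2\Lambda S,\ \ x_2<x_1<2x_2,\ \ \|y-\hat y\|<\zeta/8\bigr\}.$$

Since $\mu_0\le S$, conditions (5.3) and (5.4) hold at $k=0$. We claim that, at any iteration where they hold,

$$\tau_k\le x_2^k-x_2^{k+1}+\mu_k.\tag{5.12}$$

If $x_2^k\ge T\Lambda\mu_k$, then $dx_2^k\le-3$ by Lemma 5.2 (b), and (5.12) is clear. Otherwise Lemma 5.3 gives

$$\tau_k\le6RT\Lambda\mu_k/W\le\mu_k/4.$$

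Since $x_2^{k+1}-x_2^k\le3\tau_k$, inequality (5.12) follows in this case too.

Suppose now that (5.3) and (5.4) hold at iterations $0,\dots,k$. By Lemma 5.3 and $\mu_{k+1}\le\mu_k$, condition (5.4) holds at iteration $k+1$. Summing (5.12), we obtain

$$x_2^{k+1}+\sum_{j=0}^k\tau_j\le x_2^0+S\le3\Lambda S.$$

In particular, $x_2^{k+1}\le\zeta/(20R)$. By Lemma 5.2, $\|(dx^j,dy^j)\|\le10W$, so the path of $(x^j,y^j)$ up to iteration $k+1$ has length at most $30W\Lambda S$. Since $\|x^0\|\le5\Lambda S$,

$$\|(x^{k+1},y^{k+1})-(0,\hat y)\|<\frac\zeta8+5\Lambda S+30W\Lambda S\le\frac\zeta4.$$

Thus (5.3) also holds at iteration $k+1$.

By induction, the whole path has finite length and stays within distance $\zeta/4$ of $(0,\hat y)$. Therefore it converges to a point of $U$, which is infeasible. □

Combining the two theorems gives the characterization announced in the introduction.

**Corollary 5.4.** *Fix a CM function, the parameters $\rho,\sigma,\delta,\alpha_{-1}$, a schedule $\{\mu_k\}$, and any rule for choosing $B_k$ that satisfies Assumption 1 (b) with fixed $\gamma_1,\gamma_2$. The following statements are equivalent.*

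(a) $\sum_k\mu_k=\infty$.

(b) *For every problem (1.1) with a Cartesian $P$ matrix $M$, all accumulation points of every bounded sequence generated by Algorithm 1 are feasible and Clarke stationary.*

(c) *For every problem (1.1) with $M=I$ and a strongly convex quadratic $f$, every bounded sequence generated by Algorithm 1 has a feasible accumulation point.*

*Proof.* Theorem 4.3 and Proposition 3.1 (b) show that (a) implies (b). Clearly (b) implies (c). If (a) fails, then Theorem 5.1 with $\gamma=\gamma_2$ and $S=\sum_k\mu_k$ shows that (c) fails. □

## 6 Geometric Reduction with Arbitrary Hessian Approximations

The experiments in [15] use a modified BFGS update, for which no bound $\gamma$ is known in advance. The next result covers every update. Its hypothesis holds for the values $\beta=0.8$ and $\rho=0.9$ used there.

**Proposition 6.1.** *Let $\hat g,\rho,\sigma$ be given, and let $\mu_k=\mu_0\beta^k$ with $\mu_0>0$ and $1-\rho<\beta<1$. For every $r\ge1$, there is a problem (1.1) with $n=0$, $f\equiv0$, $\mathcal K=\mathcal K^r\times\mathcal K^r$ and a Cartesian $P$ matrix $M$, whose only feasible point is nondegenerate, with the following property. From a suitable starting point, Algorithm 1 converges to an infeasible point for every choice of positive definite matrices $B_k$.*

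*Proof.* By scaling $q$ and $y^0$, we may take $\mu_0$ as small as we wish. In this proof, $e=(1,0,\dots,0)\in\mathbb R^r$. Consider the constraints

$$z^1=y^1+e,\qquad z^2=y^2-Ly^1+Le,$$

with $L>0$ to be chosen. The matrix $M$ is block triangular with identity blocks on the diagonal, so it is a Cartesian $P$ matrix. The only feasible point has $y=0$ and $z=(e,Le)$, and it is nondegenerate.

Suppose that $y^i=y_ie$ for scalars $y_1,y_2$, and put $s=L(y_1-1)$. The residual blocks are $\phi_ie$, where $\phi_1=y_1-p_\mu(-1)$ and $\phi_2=y_2-p_\mu(s)$. The constraints of (3.1) alone determine the direction, namely $dy^i=dy_i\,e$ with

$$dy_1=-\phi_1,\qquad dy_2=-\phi_2-L\,p_\mu'(s)\phi_1.$$

So the iterates keep this form, and $B_k$ does not affect the direction.

Assume for the moment that

$$\phi_1,\ -\phi_2\in[1/2,2].\tag{6.1}$$

Put $\xi=s/\mu$ and $\Delta=tL\phi_1/\mu$, and define

$$G(\xi,\xi')=\int_{\xi'}^{\xi}\bigl(\hat g'(\xi)-\hat g'(a)\bigr)da.$$

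The residual at the trial point has $\ell_1$ norm $(1-t)(\phi_1-\phi_2)+\mu G(\xi,\xi-\Delta)$. Hence (3.3) is equivalent to

$$\frac{G(\xi,\xi-\Delta)}\Delta\le\frac{(1-\sigma)(\phi_1-\phi_2)}{L\phi_1}.\tag{6.2}$$

The right-hand side lies in $[\varepsilon,5\varepsilon]$, where now $\varepsilon=(1-\sigma)/L$. The left-hand side is nondecreasing in $\Delta$.

Since $\hat g'<1$ and $\hat g'(a)\to1$ as $a\to\infty$, there is $\xi_*>0$ with $G_*:=G(\xi_*,\beta\xi_*)>0$. Put $\Xi=G_*/(6\varepsilon)$ and $\lambda=(1-\beta)/\rho\in(0,1)$. Take $L$ so large that $\Xi\ge\xi_*$ and

$$\hat g\bigl((1-\lambda)\beta\Xi\bigr)-(1-\lambda)\beta\Xi\le\lambda\beta G_*/6.\tag{6.3}$$

Take $\mu_0<L/(2\Xi)$. We claim that $\xi\in[\xi_*,\Xi]$ implies that the next value $\xi^+=(\xi-\Delta)/\beta$ lies in $[\xi_*,\Xi]$.

If $\xi-\Delta\le\beta\xi_*$, then the left-hand side of (6.2) is at least

$$\frac{G(\xi,\beta\xi_*)}{\xi-\beta\xi_*}\ge\frac{G_*}\Xi=6\varepsilon.$$

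Such steps, including the unit step, are rejected. So $\xi^+>\xi_*$.

If $\xi\le\beta\Xi$, then clearly $\xi^+\le\Xi$. Suppose that $\xi>\beta\Xi$. We have $G(\xi,\xi')\le\hat g(\xi')-\xi'$, and $\hat g(a)-a$ is decreasing. So (6.3) gives $G(\xi,(1-\lambda)\xi)\le\varepsilon\lambda\xi$, and every $\Delta\le\lambda\xi$ passes the test. The selected step therefore has $\Delta>\rho\lambda\xi=(1-\beta)\xi$, and $\xi^+\le\xi$. This proves the claim.

Start from $y_2=-1$ and $s_0=\xi_*\mu_0$. As long as (6.1) holds, $s_k$ is positive and decreasing. Hence the step sizes add up to at most $2s_0/L$, and $y_2$ moves by at most $(1+4/L)s_0$ in total. For small $\mu_0$, it follows by induction and (2.1) that (6.1) always holds. Thus the iterates converge, and $0<s_k\le\Xi\mu_k\to0$. The limit has $y^1=e$, so it is infeasible. □

This does not contradict [15, Theorem 6.1], because the limit satisfies $y^2-z^2=0$ and is a kink of the natural residual. It shows that the hypothesis of that theorem cannot be replaced by nondegeneracy of the solution, or even of all feasible points.

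## 7 Conclusion

For Cartesian $P$ matrices, bounded iterates, and bounded and uniformly positive definite Hessian approximations, a prescribed schedule guarantees that the smoothing SQP method of [15] has only Clarke stationary accumulation points exactly when it is not summable. With a summable schedule, even feasibility can be lost on a nearest point problem with a nondegenerate solution. Under Lipschitz conditions on $\nabla f$ and $\hat g'$, the rule $\mu_{k+1}=\beta^{\tau_k}\mu_k$ restores the guarantee and leaves unit steps as they were.

The problem in Theorem 5.1 depends on the bound $\gamma$. For unbounded Hessian approximations, we have proved failure only for geometric schedules with $\beta>1-\rho$. We do not know whether some unbounded choice of $B_k$ makes a schedule such as $\mu_k=(k+1)^{-2}$ safe.
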